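# Short Proofs for Calculating Anonymity from Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatzikokolakis, Chothia and Guha estimate the capacity of a finite channel by running the Blahut-Arimoto algorithm on a matrix built from independent trials. Their main theorem says that this estimate converges as the numbers of trials and iterations grow. We give a short, self-contained proof, valid for every strictly positive starting distribution, that does not assume any convergence property of the algorithm. The proof rests on one identity for mutual information. For a known input distribution, fixed in advance, the same identity gives their χ² limit and their variance formula, without separate expansions of the entropies or their covariance. Their formula for the mean is false as stated. We give a counterexample and prove the correct formula, with the same error term.

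## 1. Introduction

An anonymity system can be viewed as a channel from secret events to the observations of an attacker, and the capacity of this channel measures how much the system can leak. For a running program the channel matrix is usually unknown. Chatzikokolakis, Chothia and Guha [4] therefore estimate the matrix from $n$ trials and apply $m$ steps of the Blahut-Arimoto algorithm ([1], [3]) to the result. Their main theorem (Theorem 4.1 of [4]) states that the value obtained is probably close to the true capacity whenever $n$ and $m$ are both large.

The proof in [4] first shows that the capacity of the sampled matrix converges. It argues by contradiction, in two cases, comparing the optimal inputs of the true and sampled matrices. It then quotes the convergence of the algorithm for a fixed matrix. A further step is needed, because the theorem asks for one threshold on $m$ that works for all large $n$.

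We replace this with a single chain of inequalities, in which neither the capacity of the sampled matrix nor its optimal input appears. The chain needs one bound on the algorithm. This bound is due to Arimoto, and we derive it in a few lines.

The other principal results of [4], Theorems 6.1 and 6.2, describe the sampling error for a known input distribution. The first is proved there by appeal to likelihood-ratio theory. The second is proved by computing the means of two entropies, their variances and their covariance. We read both results from one expansion, and find the variance by squaring it.

This paper provides:

- A short proof of the main theorem of [4] at full strength. For a finite channel and a strictly positive starting distribution, the convergence is almost sure and the threshold on $m$ is explicit.
- Short proofs of the χ² limit and the variance formula of [4], for an input distribution fixed in advance.
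- A proof of the correct mean in that setting, with a counterexample to the mean stated in [4].

Section 2 gives the background and credits the ideas that we use, and Section 3 fixes the sampling model. The main theorem is in Section 4 and the results on the distribution are in Section 5. Section 6 concludes. The appendix contains the complete proofs.

## 2. Information-theoretic background

A channel $V$ is a stochastic matrix with $r$ inputs $x$ and $s$ outputs $y$ (these numbers are called $I$ and $J$ in [4]). We write $V_x$ for row $x$, and $PV$ for the output distribution produced by the input distribution $P$. Logarithms are natural, and terms of weight zero are omitted from sums. With $H$ denoting entropy, mutual information and capacity are

$$I(P,V)=\sum_{x,y}P_xV_{xy}\log\frac{V_{xy}}{(PV)_y}=H(PV)-\sum_xP_xH(V_x),\qquad C(V)=\max_P I(P,V).$$

Relative entropy is $D(P\|Q)=\sum_xP_x\log(P_x/Q_x)$. We use only its non-negativity and the data-processing inequality $D(PV\|QV)\le D(P\|Q)$, both of which follow from Jensen's inequality [6].

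**An identity.** Let $Q$ be a strictly positive input distribution, and let $U$ be a channel with $U_{xy}>0$ wherever $V_{xy}>0$. Averaging

$$\log\frac{V_{xy}}{(PV)_y}=\log\frac{U_{xy}}{(QU)_y}+\log\frac{V_{xy}}{U_{xy}}-\log\frac{(PV)_y}{(QU)_y}$$

with weights $P_xV_{xy}$ gives

$$I(P,V)=\sum_{x,y}P_xV_{xy}\log\frac{U_{xy}}{(QU)_y}+\sum_xP_xD(V_x\|U_x)-D(PV\|QU).\tag{1}$$

The case $U=V$ will control the algorithm, and the case $Q=P$ will describe the sampling error. The first case is Topsøe's identity [13]. The second is the analogue for mutual information of the exact expansion of entropy used by Paninski [12].

**The Blahut-Arimoto algorithm.** Fix a strictly positive starting distribution $Q^0$. On a channel $V$, the algorithm computes

$$Q^{k+1}_x=\frac{Q^k_x\exp D(V_x\|Q^kV)}{Z_k},\tag{2}$$

where $Z_k$ makes the entries sum to one. By induction, the divergences in (2) are finite and every $Q^k$ is strictly positive. We put $\kappa=\max_x\log(1/Q^0_x)$, so that $\kappa=\log r$ for the usual uniform start.

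**Related work.** Arimoto [1] proved that the error after $m$ steps from the uniform start is at most $(\log r)/m$. Our Lemma 4.1 is this bound, and its telescoping sum is his. Using one inequality for both monotonicity and the rate is a device from the analysis of proximal methods [5]. The algorithm has been treated as such a method by Matz and Duhamel [11] and by He, Saunderson and Fawzi [9].

Egger et al. [8] give a finite-sample confidence interval for the exact capacity of a sampled matrix, using the minimax formula for capacity and a truncated version of it. Their result gives a rate in $n$, which the main theorem does not require, and it does not address the iterations.

Biondi et al. [2, Propositions 5.2 and 5.3] find the mean and variance for a known prior in a more general setting, so we claim no priority for the value of the mean. Like [4], they treat the entropies and their covariance separately. Obtaining moments from a Taylor expansion is classical [7], as are χ² limits for likelihood ratios [14] and their derivation by projecting a Gaussian vector. Marinescu [10] gives a recent second-order treatment of mutual information when both marginals are estimated. Our ingredients are thus known ones, and the contribution is the shorter route through them.

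## 3. Sampling model and assumptions

The system is an arbitrary finite channel $W$, which may have zero entries. For each input $x$ there is a sequence of trials whose outputs have distribution $W_x$, and all trials are independent. Row $x$ of the sampled matrix $\hat W_n$ is the empirical distribution of the first $n_x$ of these outputs. If $n_x=0$, the row may be any distribution.

The counts $n_x$ are governed by a fixed, strictly positive input distribution $p$, in either of two ways:

- **Fixed counts.** The $n_x$ are deterministic and $n_x=np_x+O(1)$. The proofs of Theorems 6.1 and 6.2 in [4] use this scheme, with $n_x=np_x$.
- **Random inputs.** Inputs are drawn independently from $p$, and independently of the output sequences. The count $n_x$ is the number of times $x$ occurs in the first $n$ draws. Theorem 4.1 of [4] uses this scheme, with $p$ uniform.

Our theorems hold for both schemes. In both, every $n_x$ tends to infinity almost surely, so the strong law of large numbers gives $\hat W_n\to W$ almost surely. Constants in $O(\cdot)$ may depend on $W$, $p$ and the scheme, but not on $n$ or on the sample.

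## 4. Estimating capacity

Write $\hat Q_m$ for the result of $m$ steps of (2) on $\hat W_n$. The estimate of capacity is $I(\hat Q_m,\hat W_n)$. As the matrix is random, we need a bound on the algorithm that is the same for every channel.

**Lemma 4.1 (Arimoto's bound):** Run (2) on any finite channel $V$ from a strictly positive $Q^0$. For every input distribution $P$ and every $m\ge1$,

$$I(P,V)\le I(Q^m,V)+\kappa/m.$$

The last assertion of the next theorem is the main theorem of [4].

**Theorem 4.1:** Let $W$ be a finite channel, sampled as in Section 3, and let $Q^0$ be strictly positive. There are random variables $\delta_n$, tending to zero almost surely, such that for all $n,m\ge1$,

$$|I(\hat Q_m,\hat W_n)-C(W)|\le\delta_n+\kappa/m.$$

In particular, for all $e>0$ and $p_e>0$ there are integers $n',m'$ such that, whenever $n>n'$ and $m>m'$,

$$\Pr\big(|I(\hat Q_m,\hat W_n)-C(W)|>e\big)<p_e.$$

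*Proof sketch:* Let $\delta_n$ be the largest change in mutual information, over all input distributions, caused by replacing $W$ with $\hat W_n$. The estimate cannot exceed $C(W)$ by more than $\delta_n$. For the lower bound, apply Lemma 4.1 to the sampled matrix, taking $P$ to be optimal for the true matrix. Appendix 1 proves the lemma and the theorem.

## 5. The distribution of the estimate

We now keep the input distribution equal to $p$ and compare $\hat I=I(p,\hat W_n)$ with $I=I(p,W)$. As in the corresponding theorems of [4], $p$ is known and does not depend on the sample.

Put $p_{xy}=p_xW_{xy}$ and $q=pW$. We discard outputs that never occur, so that every $q_y$ is positive and $s$ counts the remaining outputs. Let $S$ be the set of pairs $(x,y)$ with $W_{xy}>0$.

### 5.1. Limit, mean and variance

The first result is Theorem 6.1 of [4].

**Theorem 5.1:** In this setting, suppose that $I=0$ and $r,s\ge2$. Then $2n\hat I$ converges in distribution to χ² with $(r-1)(s-1)$ degrees of freedom.

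If $r=1$ or $s=1$, there is nothing to estimate, as $\hat I=0$. For the second result, let $v_x$ be the variance of $\log(p_{xy}/q_y)$ when $y$ is drawn from $W_x$:

$$v_x=\sum_yW_{xy}\log^2\frac{p_{xy}}{q_y}-\Big(\sum_yW_{xy}\log\frac{p_{xy}}{q_y}\Big)^2.$$

Define

$$\sigma^2=\sum_xp_xv_x,\qquad \beta=\sum_{(x,y)\in S}(1-W_{xy})\Big(1-\frac{p_{xy}}{q_y}\Big).$$

**Theorem 5.2:** In this setting, for any value of $I$,

$$E\hat I=I+\frac{\beta}{2n}+O(n^{-2}),\qquad \operatorname{Var}\hat I=\frac{\sigma^2}{n}+O(n^{-2}).$$

*Proof sketch:* Identity (1) expands $\hat I-I$ into a linear form $L$ and a quadratic form $T$ in $\hat W_n-W$, followed by higher-order terms. Terms of order three and four contribute $O(n^{-2})$ to expectations. Up to this error, the bias is $ET$ and the variance is $EL^2$. When $I=0$, the form $L$ vanishes and $2nT$ is the squared length of a projection, which gives Theorem 5.1. The full proofs are in Appendices 2 and 3.

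### 5.2. The correction to the mean

The variance above is exactly that of Theorem 6.2 in [4]. That theorem also asserts that, when $I>0$, the mean has $(r-1)(s-1)$ in place of $\beta$. We cannot reprove this assertion, because it is false. Multiplying out the definition of $\beta$ gives

$$\beta=|S|-r-s+1+\phi^2,\qquad \phi^2=\sum_{x,y}\frac{p_{xy}^2}{p_xq_y}-1=\sum_{x,y}\frac{(p_{xy}-p_xq_y)^2}{p_xq_y}.$$

If $W$ has no zero entries, then $\beta=(r-1)(s-1)+\phi^2$, and $\phi^2$ is positive exactly when $I>0$.

**An example.** Take two equally likely users and a system that names the true user with probability $3/4$, and the other user otherwise. Then $\beta=2(1/4)^2+2(3/4)^2=5/4$, so the leading bias is $5/(8n)$ and not $1/(2n)$. The failure is plainer still if the system always names the true user. With fixed counts, $\hat W_n=W$ as soon as both users have been tried, and there is no bias at all.

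The discrepancy comes from the step in [4] that assigns the bias $-(s-1)/(2n)$ to the estimated output entropy. That value is correct for multinomial counts, but here the output counts pool rows with different distributions. The test of a single estimate against the χ² distribution is unaffected.

## 6. Conclusion

For a finite channel sampled by independent trials, convergence of the estimated capacity follows from a telescoping sum and uniform continuity. From the uniform start, $2(\log r)/e$ iterations keep the algorithm's share of the error within $e/2$, whatever the sample. For a fixed input distribution, the identity behind the telescoping sum also yields the χ² limit, the variance and the corrected mean. These last results do not cover an input distribution computed from the same sample.

## Appendix

### 1. Proof of the main theorem

**Proof of Lemma 4.1:** By (2), $D(V_x\|Q^kV)=\log Z_k+\log(Q^{k+1}_x/Q^k_x)$. So (1), with $U=V$ and $Q=Q^k$, reads

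$$I(P,V)=\log Z_k+\sum_xP_x\log\frac{Q^{k+1}_x}{Q^k_x}-D(PV\|Q^kV).$$

At $P=Q^{k+1}$ the sum is $D(Q^{k+1}\|Q^k)$, so data processing gives $\log Z_k\le I(Q^{k+1},V)$. Hence, for every $P$,

$$I(P,V)\le I(Q^{k+1},V)+\sum_xP_x\log\frac{Q^{k+1}_x}{Q^k_x}.\tag{3}$$

At $P=Q^k$ the sum is $-D(Q^k\|Q^{k+1})\le0$, so $I(Q^k,V)$ is non-decreasing in $k$. Now fix $P$ and add (3) over $k=0,\dots,m-1$. Since $Q^m_x\le1$,

$$mI(P,V)\le mI(Q^m,V)+\sum_xP_x\log\frac{Q^m_x}{Q^0_x}\le mI(Q^m,V)+\kappa.\qquad\square$$

**Proof of Theorem 4.1:** The function $I(P,V)=H(PV)-\sum_xP_xH(V_x)$ is continuous on the compact set of all pairs $(P,V)$, and so is uniformly continuous. As $\hat W_n\to W$ almost surely,

$$\delta_n:=\max_P|I(P,\hat W_n)-I(P,W)|\to0\quad\text{almost surely}.$$

Choose $P^*$ with $I(P^*,W)=C(W)$. Using Lemma 4.1 for the second inequality,

$$C(W)-\delta_n-\frac\kappa m\le I(P^*,\hat W_n)-\frac\kappa m\le I(\hat Q_m,\hat W_n)\le I(\hat Q_m,W)+\delta_n\le C(W)+\delta_n.$$

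This is the first assertion. For the second, take $m'\ge2\kappa/e$, and take $n'$ such that $\Pr(\delta_n>e/2)<p_e$ for all $n>n'$. □

### 2. Proofs of Theorems 5.1 and 5.2

Here we use fixed counts, as [4] does, with $n$ large enough that every $n_x\ge1$. Put $\Delta=\hat W_n-W$ and $|\Delta|=\max_{x,y}|\Delta_{xy}|\le1$. The matrix $\Delta$ vanishes outside $S$. Its rows are independent, and each has mean zero and sums to zero.

**Lemma A.1:** We have $\hat I-I=L+T+K+O(|\Delta|^4)$, where

$$L=\sum_Sp_x\Delta_{xy}\log\frac{W_{xy}}{q_y},\qquad 2T=\sum_S\frac{p_x\Delta_{xy}^2}{W_{xy}}-\sum_y\frac{(p\Delta)_y^2}{q_y},$$

and $K$ is a cubic form in $\Delta$ whose coefficients depend only on $p$ and $W$.

*Proof:* Identity (1), with $P=Q=p$, $V=\hat W_n$ and $U=W$, gives

$$\hat I-I=L+\sum_xp_xD(W_x+\Delta_x\|W_x)-D(q+p\Delta\|q).$$

For fixed $b>0$, uniformly over $0\le b+t\le1$,

$$(b+t)\log\frac{b+t}{b}=t+\frac{t^2}{2b}-\frac{t^3}{6b^2}+O(t^4).$$

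For $|t|\le b/2$ this is Taylor's theorem. Elsewhere the remainder is bounded and $t^4\ge(b/2)^4$. Apply this to every term of the divergences. Within each divergence the linear terms sum to zero. □

**Lemma A.2:** The expectation of any fixed cubic form in $\Delta$, and that of $|\Delta|^4$, are $O(\sum_xn_x^{-2})$.

*Proof:* The entry $\Delta_{xy}$ is an average of $n_x$ centred variables bounded by one in absolute value, one for each trial. When a product of entries is expanded, every term in which some trial occurs exactly once has mean zero.

In a product of three entries, this leaves no terms unless all three lie in one row $x$. It then leaves $n_x$ terms, each of size at most $n_x^{-3}$. In $\Delta_{xy}^4$ it leaves at most $3n_x^2$ terms, each of size at most $n_x^{-4}$. Finally, $|\Delta|^4\le\sum_{x,y}\Delta_{xy}^4$. □

**Proof of Theorem 5.1:** As $I=0$, every row of $W$ equals $q$, and so $L=0$. Define the matrix $G$ and the unit vectors $u,w$ by

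$$G_{xy}=\sqrt{np_x/q_y}\,\Delta_{xy},\qquad u_x=\sqrt{p_x},\qquad w_y=\sqrt{q_y}.$$

The matrices $A=\mathrm{Id}-uu^{\top}$ and $B=\mathrm{Id}-ww^{\top}$ are orthogonal projections of ranks $r-1$ and $s-1$. Writing $\|\cdot\|^2$ for the sum of the squared entries,

$$2nT=\|G\|^2-\|u^{\top}G\|^2=\|AG\|^2.$$

By the central limit theorem, the rows of $G$ converge in distribution to independent centred Gaussian vectors with covariance $B$. In other words, $G$ converges to $\Gamma B$, where $\Gamma$ is an $r\times s$ matrix of independent standard normal variables. By Lemma A.1,

$$2n\hat I=\|AG\|^2+O(\|G\|^3/\sqrt n),$$

which converges in distribution to $\|A\Gamma B\|^2$. The map $\Gamma\mapsto A\Gamma B$ is an orthogonal projection of rank $(r-1)(s-1)$, so this limit has the stated χ² distribution. □

**Proof of Theorem 5.2:** Squaring Lemma A.1 gives $(\hat I-I)^2=L^2+2LT+O(|\Delta|^4)$. Both $K$ and $LT$ are cubic forms, and $EL=0$. So by Lemma A.2,

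$$E(\hat I-I)=ET+O(n^{-2}),\qquad E\big[(\hat I-I)^2\big]=EL^2+O(n^{-2}).$$

We have $E\Delta_{xy}^2=W_{xy}(1-W_{xy})/n_x$. Row $x$ contributes to $L$ a centred average of $n_x$ independent copies of $\log(W_{xy}/q_y)$, multiplied by $p_x$. Each copy has variance $v_x$, since adding the constant $\log p_x$ does not change a variance. Independence of the rows now gives

$$2ET=\sum_S\frac{p_x}{n_x}(1-W_{xy})\Big(1-\frac{p_{xy}}{q_y}\Big),\qquad EL^2=\sum_x\frac{p_x}{n_x}\,p_xv_x.\tag{4}$$

As $p_x/n_x=1/n+O(n^{-2})$, these are $\beta/n+O(n^{-2})$ and $\sigma^2/n+O(n^{-2})$. This gives the mean. It also gives the variance, because the squared bias is $O(n^{-2})$. □

### 3. Theorems 5.1 and 5.2 for random inputs

Now $n_x$ is binomial with parameters $n$ and $p_x$. The probability that some $n_x$ is zero is exponentially small, and $\hat I$ is bounded. We may therefore set $\Delta_x=0$, and read $1/n_x$ as zero, whenever $n_x=0$.

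Condition on the sequence of inputs. The proof of Theorem 5.1 needs only $n_x/n\to p_x$, which holds almost surely. The limit therefore holds conditionally, and by bounded convergence it holds unconditionally.

Lemmas A.1 and A.2 and the formulas (4) also hold conditionally. After averaging over the inputs, the proof of Theorem 5.2 needs only

$$E[p_x/n_x]=1/n+O(n^{-2}),\qquad E[n_x^{-2}]=O(n^{-2}).\tag{5}$$

The binomial theorem gives

$$E\frac{p_x}{n_x+1}=\frac{1-(1-p_x)^{n+1}}{n+1},\qquad E\frac{p_x^2}{(n_x+1)(n_x+2)}\le\frac1{(n+1)(n+2)}.$$

Both parts of (5) follow, since for every integer $N\ge1$,

$$0\le\frac1N-\frac1{N+1}\le\frac1{N^2}\le\frac6{(N+1)(N+2)}.\qquad\square$$
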